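# Counterfactual Regret Minimization and the Harmonic Core: Last-Iterate Convergence in Zero-Sum Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual regret minimization (CFR) is the standard method for solving games of imperfect information, but its classical guarantees concern averaged strategies. Results about the strategies that it actually plays have required a regularized or perturbed game, or a fully mixed equilibrium. We remove these requirements for two versions of predictive CFR, run with simultaneous updates and exact payoff gradients in finite games with perfect recall. When every information set uses predictive regret matching⁺ with an adaptive floor on its total regret, the realization plans converge to a Nash equilibrium in every zero-sum game. When every information set uses predictive exponential weights, play converges in every zero-sum game at a linear, game-dependent rate, including off the equilibrium path. The equilibrium need not be unique, and the players need only know the size of the game and the scale of its payoffs. The proofs rest on the fact that a zero-sum game, viewed as a game between its information sets, contains a harmonic game that is strictly costly to leave. Constant regret, and convergence of the regret matching version to the set of equilibria, hold in all $N$-player games with such a *harmonic core*.

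## 1. Introduction

Whether no-regret learners come to play an equilibrium depends on how their interests are related. For conflicting interests, Legacci, Mertikopoulos, Papadimitriou, Piliouras and Pradelski [14] gave an answer in the class of *harmonic games* [2, 5]. In these games, follow-the-regularized-leader (FTRL) is Poincaré recurrent in continuous time, while its extrapolated variant has constant regret and approaches the set of Nash equilibria. Harmonic games can have many players, non-monotone payoff fields, and very unequal weights on the players.

The same features arise in *counterfactual regret minimization* (CFR) [25], which places a separate learner at each information set of an extensive-form game. Zhang, Anagnostides and Sandholm [24] observed that, if a zero-sum game has a fully mixed equilibrium, these learners are playing a harmonic game. They obtained constant regret and best-iterate guarantees in that case.

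However, a fully mixed equilibrium is exceptional. Even in Kuhn poker, no equilibrium folds the best card. In general, the weight of an information set is the probability that its owner plays toward it in equilibrium, and this can be zero. A learner of weight zero is invisible to the energy function of the harmonic theory, yet it affects the payoffs of the other learners.

Other results avoid this difficulty by changing the game or the method. Perolat et al. [18], Liu et al. [15] and Meng et al. [17] obtain last-iterate convergence by regularizing the payoffs or perturbing the strategy sets. Lee, Kroer and Luo [13] replace CFR by optimistic mirror descent on the sequence-form polytope. They prove a linear rate for the method that projects onto the whole polytope and, if the equilibrium is unique, for the dilated entropy method. To our knowledge, this leaves the following question open:

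> *Can CFR with predictions converge in the last iterate in every zero-sum game, with the game left as it is?*

We answer it affirmatively for two local rules within the predictive CFR scheme of Farina, Kroer and Sandholm [9]. Throughout, games are finite with perfect recall, updates are simultaneous, and payoff gradients are exact.

1. We introduce games with a *harmonic core*, a class that contains all harmonic games and all zero-sum games. In this class, both rules have constant regret, with no knowledge of the harmonic weights (Theorem 1).
2. Under regret matching⁺ with an adaptive floor, play approaches the set of Nash equilibria in every game with a harmonic core. In zero-sum games, the realization plans converge to a single equilibrium (Theorem 2).
3. Under exponential weights, play converges at a linear rate in every zero-sum game, at every information set, with no uniqueness or nondegeneracy assumption (Theorem 3).

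The constants in these results depend on the game.

## 2. Preliminaries

### 2.1. Preliminaries on extensive-form games

Each player $i\in\{1,\dots,N\}$ owns a finite set $\mathcal I_i$ of information sets, and each information set $I$ has an action set $\mathcal A_I$. A pair $Ia$ with $a\in\mathcal A_I$ is a *sequence*, and $n$ denotes the total number of sequences. By perfect recall, each $I$ has a *parent*: the last sequence played by its owner on the way to $I$, or $\varnothing$ if there is none. This arranges $\mathcal I_i$ in a forest, to which the word "below" refers.

A *profile* $x$ specifies a distribution $x_I\in\Delta(\mathcal A_I)$ for every $I$. Its *reach probabilities* $\rho$ and *realization plan* $\mu$ are given by
$$\mu_\varnothing(x)=1,\qquad \rho_I(x)=\mu_{\mathrm{parent}(I)}(x),\qquad \mu_{Ia}(x)=\rho_I(x)\,x_{Ia}.$$
The plans form the polytope defined by $\mu\ge0$ and $\sum_a\mu_{Ia}=\mu_{\mathrm{parent}(I)}$. It is the convex hull of the plans of pure profiles [23]. Payoffs have the form
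$$u_i(x)=\sum_{\ell}c_i(\ell)\prod_{j}\mu_{\sigma_j(\ell)}(x),$$
where $\ell$ ranges over the leaves, $\sigma_j(\ell)$ is the last sequence of player $j$ before $\ell$, and $c_i(\ell)$ is the chance-weighted payoff. We scale payoffs so that $\sum_\ell|c_i(\ell)|\le1$.

Let $g_i(x)$ be the gradient of $u_i$ with respect to the coordinates $\mu_{Ia}$, $I\in\mathcal I_i$. Then
$$\|g_i(x)\|_1\le1,\qquad \|g_i(x)-g_i(x')\|_1\le\sum_I\rho_I(x)\,\|x_I-x'_I\|_1. \tag{1}$$
Nash equilibria are the zeros of $\operatorname{gap}(x)=\sum_i\max_{p_i}[u_i(p_i;x_{-i})-u_i(x)]$.

We call a game *zero-sum* if $u_i=\sum_{j\ne i}u_{ij}$, where $u_{ij}=-u_{ji}$ depends only on the plans of $i$ and $j$ and is affine in each. This covers two-player zero-sum games and networks of them.

### 2.2. Counterfactual values

Given a vector $g$ indexed by sequences, the *counterfactual values* are defined from the leaves upward by
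$$v_{Ia}(x;g)=g_{Ia}+\sum_{J:\ \mathrm{parent}(J)=Ia}\langle x_J,v_J(x;g)\rangle .$$
For $I\in\mathcal I_i$, the vector $v_I(x;g)$ is linear in $g$, satisfies $\|v_I(x;g)\|_\infty\le\|g_i\|_1$, and depends on $x$ only strictly below $I$. We abbreviate $v_I(x)=v_I(x;g(x))$.

CFR is based on the identity [8, 25]
$$\langle g_i,\mu_i(p)-\mu_i(x)\rangle=\sum_{I\in\mathcal I_i}\rho_I(p)\,\langle v_I(x;g),p_I-x_I\rangle . \tag{2}$$
In particular, $\operatorname{gap}(x)\le\sum_I\operatorname{gap}_I(x)$, where $\operatorname{gap}_I(x)=\max_a v_{Ia}(x)-\langle x_I,v_I(x)\rangle$. We verify (1) and (2) in Appendix A.

## 3. Static analysis: The harmonic core

Given weights $m_i\in(0,1]$, put
$$W(p,x)=\sum_i m_i\,[u_i(p_i;x_{-i})-u_i(x)]=\sum_i\sum_{I\in\mathcal I_i}m_i\rho_I(p)\,\langle v_I(x),p_I-x_I\rangle . \tag{3}$$
By [14], a game is harmonic exactly when $W(q,\cdot)\equiv0$ for some weights and some fully mixed $q$. The next definition allows $q$ to lie on the boundary.

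**Definition 1.** Given a profile $q$, call $Ia$ a *core sequence* if $\mu_{Ia}(q)>0$, and call $I$ a *core information set* if $\rho_I(q)>0$. Let $\operatorname{off}(x)$ be the largest value of $\mu_{Ia}(x)$ over non-core sequences, or $0$ if there are none. The game has a *harmonic core* if, for some $q$, some weights and some $\xi>0$,
$$W(q,x)\ge\xi\operatorname{off}(x)\qquad\text{for all }x. \tag{HC}$$
The *margin* $\chi$ is the minimum of $\xi$ and the numbers $m_i\rho_I(q)$, over all $i$ and all core $I\in\mathcal I_i$.

Since $W(q,\cdot)$ is multilinear, nonnegative and zero at $q$, it vanishes on all profiles that use only core sequences. Thus the game restricted to the core is harmonic. By (3), so is the restricted game between information sets, in which $I$ has payoff field $v_I$ and weight $m_i\rho_I(q)$.

**Proposition 1.** *Every harmonic game and every zero-sum game has a harmonic core. In the zero-sum case, we may take $m_i=1$ for all $i$.*

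The second assertion is a form of strict complementarity. Equilibria of maximal support have been used for a related purpose in the study of optimistic exponential weights in matrix games [11, 19].

## 4. Dynamic analysis: Constant regret and convergence via prediction

### 4.1. Predictive CFR

At round $t=1,2,\dots$, the players use a profile $x^t$, and player $i$ observes $g_i^t=g_i(x^t)$. Put $g^0=0$ and
$$v_I^t=v_I(x^t;g^t),\qquad \hat v_I^t=v_I(x^t;g^{t-1}),\qquad \delta_{i,t}=\|g_i^t-g_i^{t-1}\|_1^2 .$$
As in [9], each player computes her strategy from the leaves upward, so the prediction $\hat v_I^t$ is available before she chooses $x_I^t$. For $I\in\mathcal I_i$, it satisfies
$$\|v_I^t-\hat v_I^t\|_\infty^2\le\delta_{i,t}. \tag{4}$$

Fix any $\lambda_0\ge12n$. In the spirit of the adaptive schedules of [11, 20], let $\lambda_{i,t}$ be the smallest of the numbers $\lambda_0,2\lambda_0,4\lambda_0,\dots$ for which
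$$\lambda_{i,t}^2\ge4+\sum_{s<t}\delta_{i,s}. \tag{5}$$
We consider two local rules, written without the indices $i$ and $I$.

*a) Regret matching⁺ with a floor.* Let $\Pi_t$ be the Euclidean projection onto $\{z\ge0:\sum_a z_a\ge\lambda_t\}$. Start with $x^0$ uniform and $z^1=\lambda_0x^0$, and set
$$
\begin{aligned}
w^t&=\Pi_t\big(z^t+\hat v^t-\langle\hat v^t,x^{t-1}\rangle\mathbf 1\big),\qquad x^t=w^t/\|w^t\|_1,\\
z^{t+1}&=\Pi_t\big(z^t+v^t-\langle v^t,x^t\rangle\mathbf 1\big).
\end{aligned}\tag{RM}
$$
When the floor is inactive, $\Pi_t$ takes positive parts, and this is the update of predictive CFR⁺ [9]. A fixed floor was introduced by Farina et al. [6] to cure the instability of predictive regret matching⁺.

*b) Exponential weights.* Let $\Lambda(y)_a=e^{y_a}/\sum_b e^{y_b}$. Start with $y^1=0$, and set
$$x^t=\Lambda\big((y^t+\hat v^t)/\lambda_t\big),\qquad y^{t+1}=y^t+v^t. \tag{EW}$$
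This is extrapolated FTRL with the entropic regularizer and learning rate $1/\lambda_t$.

### 4.2. Analysis & results

We begin with the regret $\operatorname{Reg}_i(T)=\max_p\sum_{t\le T}\langle g_i^t,\mu_i(p)-\mu_i(x^t)\rangle$.

**Theorem 1.** *Suppose that every information set uses (RM) or (EW).*

*(a) Against any sequence with $\|g_i^t\|_1\le1$, we have $\operatorname{Reg}_i(T)\le17n^2(\lambda_0+4\sqrt T)$.*

*(b) In self-play in a game with a harmonic core of margin $\chi$, put $\bar\lambda=\max\{\lambda_0,1090\,n^4/\chi\}$. Then, for all $i$ and $T$,*
$$\lambda_{i,T}\le\bar\lambda,\qquad \operatorname{Reg}_i(T)\le17n^2\bar\lambda .$$
*Moreover, $\sum_t\delta_{i,t}<\infty$ and $\sum_t\operatorname{off}(x^t)<\infty$.*

Hence the average plan has gap $O(1/T)$ in every zero-sum game. The $O(T^{-3/4})$ rate of stable-predictive CFR [7] is slower, although its constant involves no margin. Constant regret is also available in general normal-form games through higher-order optimism [1, 16]. For us, the main content of Theorem 1 is its last sentence, which drives the two convergence results.

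If $\lambda_0\ge1090\,n^4/\chi$, the schedule never changes. Our results therefore also cover a large fixed floor and a small constant learning rate.

**Theorem 2.** *Suppose that every information set uses (RM) in a game with a harmonic core.*

*(a) We have $\operatorname{gap}_I(x^t)\to0$ for every $I$, so $x^t$ converges to the set of Nash equilibria.*

*(b) We have $\frac1T\sum_{t\le T}\operatorname{gap}(x^t)=O(T^{-1/4})$.*

*(c) If the game is zero-sum, $\mu(x^t)$ converges to the plan of a Nash equilibrium.*

For matrix games and a fixed floor, convergence was proved by Cai et al. [4]. There, each player has a single learner and no weight can vanish.

**Theorem 3.** *Suppose that every information set uses (EW) in a zero-sum game. Then there are a Nash equilibrium $x^*$ and constants $C,c>0$ such that*
$$\|x_I^t-x_I^*\|_1\le Ce^{-ct}\qquad\text{for all }I\text{ and }t.$$
*At every $I$, the support of $x_I^*$ is exactly $\arg\max_a v_{Ia}(x^*)$.*

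In normal form, linear rates for optimistic exponential weights are known in matrix games [19] and in harmonic games satisfying a regularity condition [12]. In extensive form, the entropic result of [13] assumes a unique equilibrium, which already fails in Kuhn poker. Dependence of the constants on the payoffs is to be expected, since optimistic exponential weights can be arbitrarily slow in $2\times2$ games [3].

The proofs in Appendix C address three obstacles.

1. *The energy does not control learners outside the core.* By (1), their effect on the gradients is proportional to $\operatorname{off}(x^t)$. Condition (HC) pays for this effect.
2. *These learners still matter for equilibrium*, because they determine the value of a deviation. We show that they track best responses, working from the leaves upward.
3. *An unused action could tie with the best ones in the limit*, and its probability could then decay polynomially. We exclude this with a reverse energy inequality, which shows that (EW) dissipates too little energy to reach such a limit.

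## 5. Concluding remarks

Every zero-sum extensive-form game contains a harmonic game between information sets, and this harmonic game is enough to determine the long-run behavior of the two CFR methods above.

Several questions remain. We have not treated predictive CFR⁺ without a floor, alternating updates, or sampled gradients. We also do not know whether the regret bound of Theorem 1(b) can be made independent of the margin, or what the true last-iterate rate of (RM) is.

## Appendix A. Harmonic cores

*Proof of (1).* The first bound follows from the scaling of payoffs. For the second, note that $\prod_{j\ne i}\mu_{\sigma_j(\ell)}$ is a product of coordinates of distinct information sets. Order the factors so that ancestors come first. Telescope the difference, using $x$ for earlier factors and $x'$ for later ones. The term of $I$ is at most $\rho_I(x)\|x_I-x'_I\|_1$. Now sum over the leaves. ∎

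*Proof of (2).* Multiply the recursion for $v_{Ia}$ by $\mu_{Ia}(p)$ and sum over the sequences of player $i$. This gives
$$\langle g_i,\mu_i(p)\rangle=\sum_{I\in\mathcal I_i}\rho_I(p)\langle v_I,p_I-x_I\rangle+\sum_{I\in\mathcal I_i:\ \mathrm{parent}(I)=\varnothing}\langle x_I,v_I\rangle .$$
Subtract the same identity with $p=x$. ∎

In zero-sum games we always take $m_i=1$. Then $W(p,x)=\sum_{i\ne j}u_{ij}(p_i,x_j)$ is affine in each of $\mu(p)$ and $\mu(x)$, and
$$W(p,x)=-W(x,p). \tag{6}$$
Consequently, $p$ is a Nash equilibrium if and only if $W(p,\cdot)\ge0$.

*Proof of Proposition 1.* In a harmonic game, (HC) holds with a fully mixed $q$ and $\operatorname{off}\equiv0$.

For zero-sum games we use Tucker's theorem [22]: for every real skew-symmetric matrix $K$, there is $\pi\ge0$ such that $K\pi\ge0$ and all entries of $\pi+K\pi$ are positive. Apply it to $K_{ee'}=W(e',e)$, indexed by pure profiles, and normalize $\pi$ to a probability vector. Let $q$ have plan $\sum_e\pi_e\mu(e)$.

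Then $W(q,e)\ge0$ for every $e$. If $\operatorname{off}(e)>0$, then $\pi_e=0$, so $W(q,e)>0$. Hence (HC) holds on pure profiles for some $\xi>0$. It extends to all profiles because, as functions of the plan, $W(q,\cdot)$ is affine and $\operatorname{off}$ is convex. ∎

We will also use the *best-response values*
$$v^*_{Ia}(g)=g_{Ia}+\sum_{J:\ \mathrm{parent}(J)=Ia}\max_b v^*_{Jb}(g).$$
They are Lipschitz in $g$, and induction from the leaves gives
$$0\le v^*_{Ia}(g(x))-v_{Ia}(x)\le\sum_{J\text{ strictly below }I}\operatorname{gap}_J(x). \tag{7}$$

## Appendix B. Basic properties of the local rules

Here we fix an information set and drop its index. The estimates are variants of standard ones for optimistic methods [6, 20, 21].

For (RM), put $w^0=z^1$ and
$$A_t=\|w^t-z^t\|_2^2,\qquad B_t=\|z^{t+1}-w^t\|_2^2,\qquad E_t(\kappa,p)=\|z^t-\kappa p\|_2^2+\tfrac14B_{t-1}.$$
Since $\|x^t-x^{t-1}\|_1\le2\|w^t-w^{t-1}\|_1/\|w^t\|_1$, we have
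$$\|x^t-x^{t-1}\|_1^2\le 8n\,(A_t+B_{t-1})/\lambda_t^2. \tag{8}$$

**Lemma B.1.** *Under (RM), for every distribution $p$ and every $\kappa\ge\lambda_t$,*
$$E_{t+1}(\kappa,p)\le E_t(\kappa,p)-2\kappa\langle v^t,p-x^t\rangle+16n\delta_t-\tfrac14(A_t+B_t). \tag{9}$$
*If $\|z^t\|_1\ge\lambda_t+2n$, this also holds for $\kappa=0$.*

*Proof.* Let $r$ and $\hat r$ be the vectors added to $z^t$ in the definitions of $z^{t+1}$ and $w^t$, respectively. The two projections satisfy
$$\langle z^t+r-z^{t+1},\kappa p-z^{t+1}\rangle\le0,\qquad\langle z^t+\hat r-w^t,z^{t+1}-w^t\rangle\le0 .$$
Adding these and expanding the squares gives
$$\|z^{t+1}-\kappa p\|_2^2\le\|z^t-\kappa p\|_2^2+2\langle r,w^t-\kappa p\rangle+2\langle r-\hat r,z^{t+1}-w^t\rangle-A_t-B_t .$$
Here $\langle r,w^t\rangle=0$ and $\langle r,p\rangle=\langle v^t,p-x^t\rangle$. The term involving $r-\hat r$ is at most $2\|r-\hat r\|_2^2+B_t/2$.

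By (4), $\|r-\hat r\|_\infty\le2\sqrt{\delta_t}+\|x^t-x^{t-1}\|_1$. With (8) and $\lambda_t\ge12n$, this yields
$$2\|r-\hat r\|_2^2\le16n\delta_t+\tfrac14(A_t+B_{t-1}),$$
and (9) follows.

Finally, $\|r\|_\infty,\|\hat r\|_\infty\le2$. So if $\|z^t\|_1\ge\lambda_t+2n$, both projections coincide with projections onto the orthant, which contains $0$. ∎

**Lemma B.2.** *Let $z=\Lambda(y/\lambda)$, $x=\Lambda((y+\hat v)/\lambda)$ and $z^+=\Lambda((y+v)/\lambda)$. For every distribution $p$,*
$$\lambda\,\mathrm{KL}(p\|z^+)\le\lambda\,\mathrm{KL}(p\|z)-\langle v,p-x\rangle+\frac{\|v-\hat v\|_\infty^2}{\lambda}-\frac\lambda4\big(\|x-z\|_1^2+\|z^+-x\|_1^2\big). \tag{10}$$

*Proof.* Expanding the logarithms gives
$$\lambda[\mathrm{KL}(p\|z^+)-\mathrm{KL}(p\|z)]=\langle v,x-p\rangle+\langle v-\hat v,z^+-x\rangle-\lambda[\mathrm{KL}(z^+\|x)+\mathrm{KL}(x\|z)].$$
Apply Young's inequality to the second inner product and Pinsker's inequality to the last bracket. ∎

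**Lemma B.3.** *Under either rule, for every distribution $p$ and every $T$,*
$$\sum_{t=1}^T\langle v^t,p-x^t\rangle+\frac18\sum_{t=2}^T\|x^t-x^{t-1}\|_1^2\le17n\lambda_T. \tag{11}$$

*Proof.* Since $\delta_t\le4$, the schedule (5) gives $\lambda_t^2\ge\sum_{s\le t}\delta_s$. Hence $\sum_{t\le T}\delta_t/\lambda_t\le2\lambda_T$.

For (RM), take $\kappa=\lambda_t$ in (9) and divide by $2\lambda_t$. The quantity
$$\frac{E_t(\kappa,p)}{2\kappa}=\frac{\|z^t\|_2^2+B_{t-1}/4}{2\kappa}-\langle z^t,p\rangle+\frac\kappa2\|p\|_2^2 \tag{12}$$
is initially at most $\lambda_0/2$. When $\kappa$ increases, it grows by at most half the increase. Summing, we get
$$\sum_{t\le T}\Big[\langle v^t,p-x^t\rangle+\frac{A_t+B_t}{8\lambda_t}\Big]\le\big(\tfrac12+16n\big)\lambda_T .$$
By (8), $\|x^t-x^{t-1}\|_1^2\le A_t/\lambda_t+B_{t-1}/\lambda_{t-1}$, which proves (11).

For (EW), let $h$ be the negative entropy. Then
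$$\lambda\,\mathrm{KL}(p\|\Lambda(y/\lambda))=\max_z\{\langle y,z-p\rangle+\lambda(h(p)-h(z))\}.$$
This is initially at most $\lambda_0\log n$. When $\lambda$ increases, it grows by at most $\log n$ times the increase. Summing (10) therefore bounds the regret plus the squared-norm terms by $(\log n+2)\lambda_T$.

In rounds with $\lambda_t=\lambda_{t-1}$, the point $z^+$ of round $t-1$ is the point $z$ of round $t$, so those terms cover the movement in (11). There are at most $\log_2(\lambda_T/\lambda_0)\le\lambda_T$ other rounds, and each contributes at most $1/2$. ∎

## Appendix C. Regret and convergence analysis

### C.1. Proof of Theorem 1

By (2) and (11), $\operatorname{Reg}_i(T)\le17n^2\lambda_{i,T}$. Part (a) follows because (5) gives $\lambda_{i,T}\le\lambda_0+4\sqrt T$.

For (b), let $L=\max_i\lambda_{i,T}$. Put $M_1=0$ and $M_t=\sum_{I\text{ core}}\|x_I^t-x_I^{t-1}\|_1^2$ for $t\ge2$. Apply (11) with $p=q_I$, multiply by $m_i\rho_I(q)$, and sum over $I$. By (3) and (HC),
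$$\chi\sum_{t\le T}\big[\operatorname{off}(x^t)+\tfrac18M_t\big]\le17n^2L. \tag{13}$$
A non-core information set has $\rho_I(x^t)\le\operatorname{off}(x^t)\le1$. Thus, for $t\ge2$, (1) gives
$$\delta_{i,t}\le\big(\sqrt{nM_t}+2n\operatorname{off}(x^t)\big)^2\le16n^2\big[\operatorname{off}(x^t)+\tfrac18M_t\big].$$
Together with $\delta_{i,1}\le1$, this yields $\sum_{t\le T}\delta_{i,t}\le1+272n^4L/\chi$.

If $L>\lambda_0$, minimality in (5) implies $L^2/4<5+272n^4L/\chi$, and so $L\le1090n^4/\chi$. In all cases $L\le\bar\lambda$, and the remaining assertions follow from the bounds above. ∎

### C.2. Proof of Theorem 2

By Theorem 1, each $\lambda_{i,t}$ is eventually equal to a constant $\lambda_i$, and $\delta_{i,t}$ is summable. We drop the index $I$ when the information set is fixed.

*Step 1: The regret vectors are bounded.* If $\|z^t\|_1<\bar\lambda+2n$, then $\|z^{t+1}\|_1\le\bar\lambda+4n$, because the projection either takes a positive part or returns a vector of mass $\lambda_t$. Also, $B_t\le\|r-\hat r\|_2^2\le16n$. In all other rounds, (9) holds with $\kappa=0$. Hence
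$$\|z^t\|_2^2\le(\bar\lambda+4n)^2+4n+16n\sum_s\delta_s\qquad\text{for all }t.$$

*Step 2: Every information set tracks a best response.* We prove (a) by induction from the leaves. Suppose that $\operatorname{gap}_J(x^t)\to0$ for all $J$ strictly below $I\in\mathcal I_i$. By (7) and $\delta_t\to0$, we have $v^{t+1}-v^t\to0$ at $I$.

Assume that $\operatorname{gap}_I(x^{t_k})\ge\epsilon>0$ along some sequence $t_k\to\infty$. By Step 1 and a diagonal argument, we may assume that $(z^{t_k+s},w^{t_k+s},x^{t_k+s})$ converges for every $s\in\mathbb Z$, and that $v^{t_k+s}$ converges to a vector $v$ independent of $s$. Mark the limiting quantities with a bar. For $\kappa\ge\lambda_i$, (9) becomes
$$\bar E_{s+1}(\kappa,p)\le\bar E_s(\kappa,p)-2\kappa\langle v,p-\bar x^s\rangle-\tfrac14(\bar A_s+\bar B_s),\qquad s\in\mathbb Z. \tag{14}$$

Choose $p$ to maximize $\langle v,\cdot\rangle$. Since $\bar E_s$ is bounded, the nonnegative quantities $\langle v,p-\bar x^s\rangle$, $\bar A_s$ and $\bar B_s$ tend to $0$ as $s\to-\infty$. Along a subsequence $s\to-\infty$, both $\bar w^s$ and $\bar z^s$ therefore converge to a point $\kappa'p'$, where $\kappa'\ge\lambda_i$ and $p'$ maximizes $\langle v,\cdot\rangle$.

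Now $\bar E_s(\kappa',p')$ is nonnegative, is nonincreasing in $s$, and tends to $0$ along this subsequence. It is therefore identically zero. By (14), $\langle v,p'-\bar x^0\rangle=0$, which contradicts the choice of $t_k$.

*Step 3: The mean gap.* By Step 1, (2), and (9) with $\kappa=\bar\lambda$, each player's regret on any interval of rounds is at most a constant $C$. Divide the first $T$ rounds into blocks of length at most $k=\lceil T^{1/4}\rceil$, using $\lceil T/k\rceil$ blocks. A best response of player $i$ to the first gradient of a block is suboptimal by at most $\sum_{s\in\text{block}}\sqrt{\delta_{i,s}}$ throughout the block. The player's total contribution to $\sum_{t\le T}\operatorname{gap}(x^t)$ is thus at most
$$C\lceil T/k\rceil+k\Big(T\sum_s\delta_{i,s}\Big)^{1/2}=O(T^{3/4}).$$
This proves (b).

*Step 4: Convergence to a point.* Let the game be zero-sum, and let $(z^\infty,p)$ be a limit point of $(z^t,x^t)$. By (a), $p$ is an equilibrium, so $W(p,\cdot)\ge0$. Let $\mathcal R=\{I:\rho_I(p)>0\}$.

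For any choice of numbers $\kappa_I\ge\bar\lambda$, (9) and (3) show that
$$\sum_{I\in\mathcal R}\rho_I(p)\,\frac{E_{I,t}(\kappa_I,p_I)}{2\kappa_I}$$
is nonincreasing up to summable errors. Hence it converges, and $A_{I,t},B_{I,t}\to0$ on $\mathcal R$. In particular, $z_I^\infty$ is a positive multiple of $p_I$ for $I\in\mathcal R$. Varying one $\kappa_I$ at a time in (12), we see that $\|z_I^t\|_2$ converges for each $I\in\mathcal R$. It follows that $\sum_I\rho_I(p)\langle z_I^t,p_I\rangle$ converges too.

Any other limit point $z'$ therefore satisfies
$$\|z'_I\|_2=\|z_I^\infty\|_2\ \text{ on }\mathcal R,\qquad\sum_{I\in\mathcal R}\rho_I(p)\langle z_I^\infty-z'_I,p_I\rangle=0 .$$
By Cauchy–Schwarz, each term of the sum is nonnegative and vanishes only if $z'_I=z_I^\infty$. Thus $x_I^t\to p_I$ for all $I\in\mathcal R$, which implies $\mu(x^t)\to\mu(p)$. ∎

### C.3. Proof of Theorem 3

Fix $q$ as in Proposition 1. We consider only large $t$, so each information set has a constant parameter $\lambda_I\ge\lambda_0$. The notation $\lesssim$ hides constants independent of $t$, and $C,c>0$ may change from line to line.

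Put $z_I^t=\Lambda(y_I^t/\lambda_I)$ and $\delta_t=\max_i\delta_{i,t}$. Corresponding coordinates of $z^t$, $x^t$ and $z^{t+1}$ are within constant factors of one another.

*Step 1: Restriction to the core.* By (10) and $W(q,\cdot)\ge0$, the increments of $\sum_I\lambda_I\rho_I(q)\mathrm{KL}(q_I\|z_I^t)$ are at most $n\delta_t/\lambda_0$. This sum is therefore bounded, so $z_{Ia}^t$ and $x_{Ia}^t$ are bounded away from zero on core sequences. Define
$$\varepsilon_t=\sum_{I\text{ core}}\ \sum_{a:\ Ia\text{ non-core}}z_{Ia}^t .$$
Then $\varepsilon_{t-1}\lesssim\varepsilon_t\lesssim\operatorname{off}(x^t)$, so $\varepsilon_t$ is summable by Theorem 1.

At core information sets, let $\tilde x_I^t$ and $\tilde z_I^t$ be $x_I^t$ and $z_I^t$ conditioned on core actions. Elsewhere let $\tilde x_I^t=x_I^t$. Then $g(\tilde x^t)=g^t+O(\varepsilon_t)$ and $v_I(\tilde x^t)=v_I^t+O(\varepsilon_t)$.

From now on, sums over $I$ run over core information sets, and $|\cdot|$ is the $\ell_1$ norm over them. Put
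$$A_{I,t}=\|\tilde x_I^t-\tilde z_I^t\|_1^2,\qquad B_{I,t}=\|\tilde z_I^{t+1}-\tilde x_I^t\|_1^2,\qquad d_t=\sum_I(A_{I,t}+B_{I,t}).$$
For core actions $a,b$ at $I$, taking logarithms of probability ratios gives
$$|v_{Ia}^t-v_{Ib}^t|+|\hat v_{Ia}^t-\hat v_{Ib}^t|\lesssim\sqrt{d_t}. \tag{15}$$

Let $\mathcal F$ be the face of plans supported on core sequences. Regarding $W$ as a bi-affine function of plans, define the affine space
$$\mathcal E=\{\nu\in\operatorname{aff}\mathcal F:\ W(\nu,\cdot)=0\text{ on }\mathcal F\},$$
which contains $\mu(q)$. By (3), (6) and (15), $|W(\mu(\tilde x^t),\nu)|\lesssim\sqrt{d_t}+\varepsilon_t$ for every vertex $\nu$ of $\mathcal F$. The distance to the solution set of a consistent linear system is at most a constant times the residual, so
$$\operatorname{dist}(\mu(\tilde x^t),\mathcal E)\lesssim\sqrt{d_t}+\varepsilon_t. \tag{16}$$

*Step 2: Convergence on the core.* Call a profile of the restricted game a *center* if its plan lies in $\mathcal E$. The centers form a compact set. For a center $p$, let
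$$\tilde D_t(p)=\sum_I\lambda_I\rho_I(p)\,\mathrm{KL}(p_I\|\tilde z_I^t).$$
The conditioned strategies are the images under $\Lambda$ of the restricted scores, so (10) applies to them. Since $W(p,\tilde x^t)=0$, we obtain, uniformly in $p$,
$$\tilde D_{t+1}(p)\le\tilde D_t(p)+C\varepsilon_t|\tilde x^t-p|+\frac{n\delta_t}{\lambda_0}-\frac{\lambda_0}4\sum_I\rho_I(p)(A_{I,t}+B_{I,t}). \tag{17}$$

Taking $p=q$ shows that $d_t$ is summable. Let $\bar p$ be a limit point of $\tilde x^t$ on the core. By (16), it is a center, and its core coordinates are positive. By (17), $\tilde D_t(\bar p)$ converges, and the limit is $0$ along a subsequence. Hence $\tilde x^t,\tilde z^t\to\bar p$ on the core. Write $\bar\rho_I=\rho_I(\bar p)$.

*Step 3: Contraction toward the centers.* Let $p^t$ minimize $\tilde D_t$ over the centers, and put
$$\Phi_t=\tilde D_t(p^t)+\frac{\lambda_0}8\sum_I\bar\rho_IB_{I,t-1}.$$
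Then $\Phi_t\to0$. Pinsker's inequality, applied from the roots downward, gives $p^t\to\bar p$. For large $t$ we therefore have
$$\rho_I(p^t)\ge\tfrac34\bar\rho_I,\qquad\rho_I(\tilde x^t)\le2\bar\rho_I,\qquad|\tilde x^t-p^t|\lesssim\sqrt{\Phi_t}+\sqrt{d_t}.$$
Applying (1) to $\tilde x^t$ and $\tilde x^{t-1}$ yields
$$\delta_t\le8n\sum_I\bar\rho_I(A_{I,t}+B_{I,t-1})+C\varepsilon_t^2 .$$
The error and the dissipation in (17) now carry the same weights $\bar\rho_I$. Since $8n^2/\lambda_0\le\lambda_0/18$, taking $p=p^t$ gives
$$\Phi_{t+1}\le\Phi_t-\frac{\lambda_0}{16}\sum_I\bar\rho_I(A_{I,t}+B_{I,t})+C\varepsilon_t\big(\sqrt{\Phi_t}+\sqrt{d_t}+\varepsilon_t\big). \tag{18}$$

The projection of $\mu(\tilde x^t)$ onto $\mathcal E$ tends to $\mu(\bar p)$. For large $t$, it is therefore the plan of a center $p$, and (16) gives $|p-\tilde z^{t+1}|\lesssim\sqrt{d_t}+\varepsilon_t$. Away from the boundary, relative entropy is at most a constant times squared distance. Hence $\Phi_{t+1}\lesssim d_t+\varepsilon_t^2$.

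Inserting this in (18) and using Young's inequality, we get $(1+c)\Phi_{t+1}+cd_t\le(1+c/2)\Phi_t+C\varepsilon_t^2$. Thus, for some $\theta<1$,
$$\Phi_{t+1}\le\theta\Phi_t+C\varepsilon_t^2,\qquad d_t\lesssim\Phi_t+\varepsilon_t^2. \tag{19}$$

*Step 4: Elimination of suboptimal actions.* We have $\mu(x^t)\to\mu(\bar p)$, so $g^t\to\bar g=g(\bar p)$. At any information set, core or not, put $\bar v_I=v_I^*(\bar g)$, and call an action *optimal* if it maximizes $\bar v_I$.

We claim that, for some $\gamma<1$, every non-optimal action has probability $O(\gamma^t)$ under both $x^t$ and $z^t$. Suppose that this holds strictly below $I$. Then $v_I(x^t;\bar g)=\bar v_I+O(\gamma^t)$, and linearity in $g$ gives
$$\|v_I^t-\bar v_I\|_\infty+\|\hat v_I^t-\bar v_I\|_\infty\lesssim\zeta_t:=\|g^t-\bar g\|_1+\|g^{t-1}-\bar g\|_1+\gamma^t. \tag{20}$$
Since $\zeta_t\to0$, the score of a non-optimal action at $I$ falls behind linearly. The claim follows by induction, after increasing $\gamma$ finitely many times.

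Core actions are optimal, because their probabilities are bounded below. By (6) and (2),
$$W(\bar p,x^t)=\langle\bar g,\mu(\bar p)-\mu(x^t)\rangle=\sum_I\bar\rho_I\langle v_I(x^t;\bar g),\bar p_I-x_I^t\rangle=O(\gamma^t). \tag{21}$$

*Step 5: A reverse energy inequality.* It remains to control non-core actions that might be optimal. Consider the unconditioned energy
$$D_t=\sum_I\lambda_I\bar\rho_I\,\mathrm{KL}(\bar p_I\|z_I^t).$$
If $z_I^t$ puts mass $\varepsilon$ on non-core actions, then $\mathrm{KL}(\bar p_I\|z_I^t)=\mathrm{KL}(\bar p_I\|\tilde z_I^t)-\log(1-\varepsilon)$. Therefore
$$D_t\to0,\qquad\varepsilon_t+|\tilde z^t-\bar p|^2\lesssim D_t. \tag{22}$$
Moreover, $|\tilde x^t-\tilde z^t|^2\lesssim d_t$ and $|\tilde x^{t-1}-\tilde z^t|^2\lesssim\Phi_t$. With (1), (19) and (22), this gives
$$\zeta_t^2\lesssim D_t+\Phi_t+\gamma^t. \tag{23}$$

We now bound from above how much $D_t$ can decrease. Jensen's inequality gives $\lambda_I\log\sum_a z_{Ia}^te^{v_{Ia}^t/\lambda_I}\ge\langle v_I^t,z_I^t\rangle$, so
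$$D_t-D_{t+1}\le\sum_I\bar\rho_I\langle v_I^t,\bar p_I-z_I^t\rangle=W(\bar p,x^t)+\sum_I\bar\rho_I\langle v_I^t,x_I^t-z_I^t\rangle .$$
Fix a core action $b$ at $I$, and let $z(s)=\Lambda((y_I^t+s\hat v_I^t)/\lambda_I)$. Since $z(s)\lesssim z_I^t$ coordinatewise for $s\in[0,1]$,
$$\langle v_I^t,x_I^t-z_I^t\rangle=\frac1{\lambda_I}\int_0^1\operatorname{Cov}_{z(s)}(v_I^t,\hat v_I^t)\,ds\lesssim\sum_az_{Ia}^t\big[(v_{Ia}^t-v_{Ib}^t)^2+(\hat v_{Ia}^t-\hat v_{Ib}^t)^2\big].$$
The actions in this sum are of three kinds:

- Core actions contribute $O(d_t)$, by (15).
- Optimal non-core actions contribute $O(\varepsilon_t\zeta_t^2)$, by (20) and the optimality of $b$.
- Non-optimal actions contribute $O(\gamma^t)$.

Using (19) and (21)–(23), we conclude that
$$D_t-D_{t+1}\lesssim d_t+\varepsilon_t\zeta_t^2+\gamma^t\lesssim\Phi_t+\varepsilon_tD_t+\gamma^t. \tag{24}$$

*Step 6: The linear rate.* By (19) and (22), $\sum_{s\ge t}\Phi_s\lesssim\Phi_t+\sum_{s\ge t}\varepsilon_sD_s$. Summing (24) from $t$ to infinity therefore gives
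$$D_t\lesssim\Phi_t+\sum_{s\ge t}\varepsilon_sD_s+\gamma^t .$$
Put $D_t^*=\sup_{s\ge t}D_s$ and $\Phi_t^*=\sup_{s\ge t}\Phi_s$. Since $\sum_{s\ge t}\varepsilon_s\to0$, the middle term can be absorbed for large $t$, and we get $D_t^*\lesssim\Phi_t^*+\gamma^t$. Then (19) and (22) yield
$$\Phi_{t+1}^*\le\theta\,\Phi_t^*+C(\Phi_t^*+\gamma^t)^2 .$$
As $\Phi_t^*\to0$, it decays exponentially. So does $D_t$, and by (23) so does $\zeta_t$.

Finally, let $I$ be any information set, and let $a,b$ be optimal at $I$. By (20), both $v_{Ia}^t-v_{Ib}^t$ and $\hat v_{Ia}^t-\hat v_{Ib}^t$ decay exponentially. Hence $\log(x_{Ia}^t/x_{Ib}^t)$ converges exponentially fast to a finite limit. Non-optimal actions have probability $O(\gamma^t)$, so $x_I^t$ converges exponentially fast to a distribution $x_I^*$ whose support is exactly the set of optimal actions.

By (20), $v_I(x^*)=\bar v_I$. Thus $\operatorname{gap}_I(x^*)=0$ for every $I$, and $x^*$ is a Nash equilibrium. ∎
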